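# When Is the True Model Optimal for Linear Regression Imputation in Surveys?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression imputation of missing survey items requires a choice of covariates. An, Dagdoug and Haziza (2026) rank the choices by an oracle loss and state that, for a fixed number of covariates, the true model minimizes this loss with probability tending to one. We show that the statement needs a further condition, and we give one that is necessary and sufficient. We then let the number of covariates grow. For typical coefficients and any well-conditioned sample of size $n$, the true model remains optimal against $o(\sqrt n)$ wrong candidates. We also prove a finite-sample converse. Finally, suppose that all subsets of $s$ relevant and $q$ irrelevant independent Gaussian covariates compete, and that these covariates affect neither sampling nor response. With $m$ residual degrees of freedom, the true model is optimal with probability tending to one if and only if $2^s\{1+\min(q,s^{2/3}q^{1/3})\}=o(\sqrt m)$. When $q=0$ or $q\to\infty$, we find the limiting probability at the threshold.

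**Keywords and phrases:** survey sampling, imputation, variable selection, oracle loss, phase transition.

## 1. Introduction

When a sampled unit leaves an item unanswered, the missing value is often replaced by a prediction from a linear regression fitted to the respondents. Leaving a covariate out of this regression can bias the imputed estimator, and putting one in can raise its variance. It is natural to ask whether the best compromise is the true model, that is, the set of covariates with nonzero coefficients.

Inference under a given imputation model is well understood (Shao and Steel, 1999; Kim and Rao, 2009), and it has recently been extended to machine learning imputation (Dagdoug and Haziza, 2026). The work closest to ours is An, Dagdoug and Haziza (2026), hereafter ADH. They measure a candidate model by the model mean squared distance between its imputed estimator and the complete-data Horvitz–Thompson estimator. Their Theorem 1 states that, in fixed dimension, the minimizer of this loss is asymptotically the true model. This is their reason for recommending consistent criteria such as BIC. To our knowledge, the theorem has not been revisited.

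In classical regression, dropping small coefficients can reduce mean squared error (Hocking, 1976), and the best model depends on the parameter of interest (Claeskens and Hjort, 2003). Those effects involve coefficients of order $n^{-1/2}$. The effect studied here involves coefficients of constant size, whose omitted-variable biases cancel. Such cancellations are discussed by Steiner and Kim (2016). The idea of measuring the set of coefficients that produce near-cancellations appears in Uhler et al. (2013), for graphical models.

We make three contributions.

1. In fixed dimension, we give a necessary and sufficient condition for the conclusion of Theorem 1 of ADH, under weaker conditions on the design and the covariates (Theorem 1). An example with three covariates satisfies all their assumptions and violates their conclusion.
2. We give bounds that hold in any dimension, for any realized sample (Theorem 2). They extend the conclusion, for typical coefficients, to any family with $o(\sqrt n)$ wrong candidates. They also show that a logarithmic number of relevant covariates can be enough to destroy it.
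3. For Gaussian covariates, we locate the transition exactly, for every coefficient vector whose nonzero entries are of constant order (Theorem 3). The Poisson approximation in the proof adapts the factorial moment method for random number partitioning (Borgs, Chayes and Pittel, 2001; Bovier and Kurkova, 2006; Borgs et al., 2009).

Section 2 sets out the framework. Section 3 treats fixed dimension and Section 4 growing dimension. Section 5 contains final remarks. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The setup

A sample $S$ of size $n$ is drawn from $U=\{1,\dots,N\}$. The sample indicators are $I_k$, the inclusion probabilities are $\pi_k>0$, and $\Delta_{kl}=\operatorname{Cov}(I_k,I_l)$. The response indicators $r_k$ split $S$ into respondents $S_{\rm r}$ and nonrespondents $S_{\rm m}$. The triples $(\mathbf x_k,y_k,r_k)$ are i.i.d., with $\mathbf x_k\in\mathbb R^p$ and
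$$y_k=\mathbf x_k^\top\beta+\epsilon_k,\qquad \mathbb E[\epsilon_k\mid\mathbf x_k]=0,\qquad \mathbb E[\epsilon_k^2\mid\mathbf x_k]=\sigma^2>0.$$
Sampling is non-informative and values are missing at random: given the population covariates, the sample, the response indicators and the errors are independent. We write $p_k=p(\mathbf x_k)=\mathbb P(r_k=1\mid \mathbf x_k)$.

A model is a set $\alpha\subseteq\{1,\dots,p\}$. The true model $\alpha^\star$ is the support of $\beta$, and it belongs to the family $\mathcal A$ of candidates. A model is *correct* if it contains $\alpha^\star$. The other candidates are *wrong* and form the set $\mathcal W$. With $\widehat\beta_\alpha$ the least-squares estimator on the respondents, the imputed and complete-data estimators of the population mean are
$$\widehat\mu_\alpha=\frac1N\Big(\sum_{k\in S_{\rm r}}\frac{y_k}{\pi_k}+\sum_{k\in S_{\rm m}}\frac{\mathbf x_{k,\alpha}^\top\widehat\beta_\alpha}{\pi_k}\Big),\qquad \widehat\mu_\pi=\frac1N\sum_{k\in S}\frac{y_k}{\pi_k}.$$

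### 2.2. Additional notation

The expectation $\mathbb E_{\rm m}$ is over the errors. The probability $\mathbb P_{\rm pq}$ is over sampling and response, given the covariates. Throughout, $\xi$ is a standard normal variable independent of everything else. Put
$$A=\sum_{k\in S_{\rm r}}\mathbf x_k\mathbf x_k^\top,\qquad t=\sum_{k\in S_{\rm m}}\frac{\mathbf x_k}{\pi_k},$$
$$b(\alpha)=t^\top\beta-t_\alpha^\top A_{\alpha\alpha}^{-1}(A\beta)_\alpha,\qquad M(\alpha)=t_\alpha^\top A_{\alpha\alpha}^{-1}t_\alpha. \tag{1}$$
For $T$ disjoint from $\alpha$, let
$$t_{T|\alpha}=t_T-A_{T\alpha}A_{\alpha\alpha}^{-1}t_\alpha,\qquad A_{T|\alpha}=A_{TT}-A_{T\alpha}A_{\alpha\alpha}^{-1}A_{\alpha T}.$$
Block inversion gives
$$M(\alpha\cup T)-M(\alpha)=t_{T|\alpha}^\top A_{T|\alpha}^{-1}t_{T|\alpha},\qquad b(\alpha)=t_{T|\alpha}^\top\beta_T\ \text{ if }\alpha\cup T\text{ is correct}. \tag{2}$$
It also shows that $\alpha$ can be *partialled out*. If $\alpha\cup T$ is correct and $B\subseteq T$, then $b(\alpha\cup B)$ and $M(\alpha\cup B)-M(\alpha)$ are the values of (1) at $B$, with $(A,t,\beta)$ replaced by $(A_{T|\alpha},t_{T|\alpha},\beta_T)$.

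### 2.3. The oracle loss

The loss of ADH is $\mathcal L(\alpha)=\mathbb E_{\rm m}[(\widehat\mu_\alpha-\widehat\mu_\pi)^2]$. Splitting it into squared bias and variance, as in their Proposition 1, gives
$$N^2\mathcal L(\alpha)=b(\alpha)^2+\sigma^2M(\alpha)+\sigma^2\sum_{k\in S_{\rm m}}\pi_k^{-2}. \tag{3}$$
We write $\alpha_{\rm opt}=\alpha^\star$ when $\alpha^\star$ is the unique minimizer of $\mathcal L$ over $\mathcal A$. We say that $\alpha$ *beats* $\alpha^\star$ when $\mathcal L(\alpha)<\mathcal L(\alpha^\star)$, that is, when
$$b(\alpha)^2<\sigma^2\{M(\alpha^\star)-M(\alpha)\}. \tag{4}$$
By (2), a correct model never does so.

## 3. Optimal imputation with a fixed number of covariates

Consider nested populations with $N\to\infty$, as in Isaki and Fuller (1982), and keep $p$, $\beta$ and $\mathcal A$ fixed. We assume the following.

* **(S1)** The vector $\mathbf x$ is bounded, and $\mathbb P(a^\top\mathbf x=0)=0$ for all $a\ne0$.
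* **(S2)** We have $p(\mathbf x)\ge p_{\min}>0$ and $\mathbb P(p(\mathbf x)<1)>0$.
* **(D)** Almost surely, $\min_k\pi_k\ge\lambda>0$ and $\sum_{k,l\in U}|\Delta_{kl}|=O(N)$.

Apart from excluding full response, where every loss is zero, these follow from the assumptions of ADH. They also allow an intercept. Let $\bar b$ and $\bar M$ be defined by (1) with $(A,t)$ replaced by
$$\bar A=\frac1N\sum_{k\in U}\pi_kp_k\mathbf x_k\mathbf x_k^\top,\qquad \bar t=\frac1N\sum_{k\in U}(1-p_k)\mathbf x_k.$$

**Theorem 1.** *Assume (S1), (S2) and (D). For almost every covariate sequence, $\mathbb P_{\rm pq}(\alpha_{\rm opt}=\alpha^\star)\to1$ if and only if*
$$\frac{\{\bar M(\alpha^\star)-\bar M(\alpha)\}_+}{1+N\,\bar b(\alpha)^2}\longrightarrow0\qquad\text{for every }\alpha\in\mathcal W. \tag{5}$$
*If (5) fails for some $\alpha$, then $\limsup\mathbb P_{\rm pq}(\alpha\text{ beats }\alpha^\star)>0$.*

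*Proof.* See Appendix A.1.

The theorem needs neither convergence of $\bar A$ nor a central limit theorem for the design. For equal probability designs, the condition becomes a property of the superpopulation. Let $b_\infty$ and $M_\infty$ be defined by (1) with $(A,t)$ replaced by $(\mathbb E[p(\mathbf x)\mathbf x\mathbf x^\top],\ \mathbb E[\{1-p(\mathbf x)\}\mathbf x])$.

**Corollary 1.** *Assume also that all units of a population have the same inclusion probability. If some $\alpha\in\mathcal W$ satisfies*
$$b_\infty(\alpha)=0\quad\text{and}\quad M_\infty(\alpha)<M_\infty(\alpha^\star), \tag{6}$$
*then, almost surely, $\mathbb P_{\rm pq}(\alpha_{\rm opt}=\alpha^\star)$ does not tend to one. Otherwise it tends to one almost surely. For a given support $\alpha^\star$, the coefficient vectors in the first case lie in at most $|\mathcal W|$ hyperplanes of $\mathbb R^{\alpha^\star}$.*

*Proof.* See Appendix A.2.

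**Example 1.** Let $x_1,x_2,x_3$ be independent, with $x_1$ uniform on $[1,2]$ and $x_2,x_3$ uniform on $[-1,1]$. Take $p(\mathbf x)=1/2+(x_2+x_3)/8$ and $\beta=(1,h,-h)^\top$ with $h\neq0$. Use simple random sampling without replacement with a fixed sampling fraction, or a census. For $\alpha=\{1\}$ and $T=\{2,3\}$, both entries of the superpopulation version of $t_{T|\alpha}$ equal
$$-\frac1{24}-\frac1{16}\cdot\frac67\cdot\frac34=-\frac{55}{672}.$$
By (2), condition (6) holds.

**Remark 1.** Example 1 meets the hypotheses of Theorem 1 of ADH. In particular, their condition $(C_1)$, a lower bound on Schur complements of $\bar A$, follows from (S1), (S2) and (D). Their proof infers $\lambda_{\max}(B_1-B_2)<0$ from the inequality $z^\top B_1z<z^\top B_2z$ for a single vector $z$. This step is valid only in dimension one.

## 4. Optimal imputation with a growing number of covariates

In the setting of Corollary 1, failure requires an exact cancellation. With many candidates, approximate cancellations occur by chance.

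### 4.1. Bounds for an arbitrary sample

Fix the covariates, the sample, the respondents and the set $\alpha^\star$. Assume only that the principal submatrix of $A$ on $\alpha\cup\alpha^\star$ is invertible for each $\alpha\in\mathcal A$. Thus $p$ may exceed $n$. To describe typical coefficients, draw the $\beta_j$, $j\in\alpha^\star$, independently, and write $\mathbb P_\beta$ for their law. Put
$$\lambda_\alpha=\lambda_{\min}(A_{\alpha^\star\setminus\alpha\,|\,\alpha}),\qquad c=A_{\alpha^\star\alpha^\star}^{-1}t_{\alpha^\star}.$$

**Theorem 2.**

*(i) If the $\beta_j$ have densities bounded by $f_0$, then*
$$\mathbb P_\beta(\text{some candidate beats }\alpha^\star)\le2\sqrt2\,f_0\,\sigma\sum_{\alpha\in\mathcal W}\lambda_\alpha^{-1/2}.$$

*(ii) There is an absolute constant $C$ with the following property. Let $\beta_j\sim\mathcal N(0,\tau^2)$, and let $J\subseteq\alpha^\star$ satisfy $0<\max_J|c_j|\le2\min_J|c_j|$. Suppose that $A_{J|\alpha^\star\setminus J}$ has eigenvalues in $[a,\kappa a]$, and that $\alpha^\star\setminus T\in\mathcal A$ for all $T\subsetneq J$. If $K\ge1$ is an integer and*
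$$|J|\ge CK\kappa^2\log(2+\kappa a\tau^2/\sigma^2),$$
*then, with $\mathbb P_\beta$-probability at least $1-\exp\{-K/(8\sqrt\kappa)\}$,*
$$\mathcal L(\alpha^\star)-\min_{\alpha\in\mathcal A}\mathcal L(\alpha)\ \ge\ \frac{\sigma^2\{M(\alpha^\star)-M(\alpha^\star\setminus J)\}}{CK\kappa^2N^2}\ >\ 0.$$

*Proof.* See Appendix A.3.

To read the theorem, let $f_0$, $\tau$ and $\sigma$ be fixed and let the eigenvalues be of order $n$. By (i), the true model is optimal with probability tending to one whenever $|\mathcal W|=o(\sqrt n)$. This covers any nested family in which all relevant covariates are among the first $o(\sqrt n)$.

By (ii), the true model is beaten with probability tending to one once $|J|/\log n\to\infty$. The gain is a constant fraction of the variance contributed by $J$, with probability as close to one as desired. By (3), it is then of the same order as $\mathcal L(\alpha^\star)$ whenever $J$ contributes a fixed share of that loss.

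The requirement that the $|c_j|$ be comparable costs little. Among $s$ positive numbers whose ratios are at most polynomial in $n$, at least a constant times $s/\log n$ lie in one dyadic interval. So in that case $s/(\log n)^2\to\infty$ is enough for the true model to lose to one of its subsets.

### 4.2. The exact threshold

We return to nonrandom coefficients. Split the covariates into a core $\alpha_0$, a set $J$ of $s\ge1$ relevant covariates, and a set $Q$ of $q\ge0$ irrelevant ones, so that $\alpha^\star=\alpha_0\cup J$. The core holds, for instance, the intercept, the design variables and the predictors of response. The candidates are all models that contain $\alpha_0$.

In this subsection, $\mathbb P$ is conditional on the core covariates, the weights, $S_{\rm r}$ and $S_{\rm m}$. We suppose that $S_{\rm m}\neq\emptyset$ and that $A_{\alpha_0\alpha_0}$ is invertible, and we put $m=|S_{\rm r}|-|\alpha_0|$.

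* **(G1)** Under $\mathbb P$, the vectors $\mathbf x_{k,J\cup Q}$ are independent with laws $\mathcal N(\Gamma\mathbf x_{k,\alpha_0},I)$, for some matrix $\Gamma$.
* **(G2)** There are constants $c_1,c_2>0$ such that $c_1\le|\beta_j|/\sigma\le c_2$ for all $j\in J$.
* **(G3)** We have $s+q\le m$ and $m-s\to\infty$.

The design and the response mechanism may depend on the core in any way, and (D) is not needed. Define
$$\Theta=\frac{2^s\{1+\min(q,\,s^{2/3}q^{1/3})\}}{\sqrt m},\qquad \Lambda=\frac{2^{s+1}H}{\sqrt{\pi m}},\qquad H=\begin{cases}\sigma\sqrt s/\|\beta_J\|,&q=0,\\ (q/\pi)\sin^2\theta,&q\ge1,\end{cases}$$
where $\theta\in(0,\pi/2]$ solves
$$\theta-\sin\theta\cos\theta=\frac\pi2\min(1,s/q).$$
Since $\theta^3\asymp\min(1,s/q)$, we have $\Lambda\asymp\Theta$.

**Theorem 3.** *Assume (G1)–(G3).*

*(i) $\mathbb P(\alpha_{\rm opt}=\alpha^\star)\to1$ if and only if $\Theta\to0$.*

*(ii) $\mathbb P(\alpha_{\rm opt}=\alpha^\star)\to0$ if and only if $\Theta\to\infty$.*

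*(iii) If $q=0$ or $q\to\infty$, then $\mathbb P(\alpha_{\rm opt}=\alpha^\star)=\Psi(\Lambda)+o(1)$, where*
$$\Psi(x)=\mathbb E\exp\big(-xe^{-\xi^2/2}\big)=\sum_{k\ge0}\frac{(-x)^k}{k!\,\sqrt{k+1}}.$$

*Proof.* See Appendix A.4.

Without irrelevant covariates, the transition is at $s=\frac12\log_2m+O(1)$. The leading term is about ten for a million respondents. Here $|\mathcal W|=2^s-1$, so the condition $|\mathcal W|=o(\sqrt n)$ obtained from Theorem 2(i) cannot be relaxed.

If $q\asymp m^u$ with $0<u\le1$, the transition moves to
$$s=\Big(\frac12-\frac u3\Big)\log_2m-\frac23\log_2\log m+O(1).$$
In particular, for fixed $s$ the true model remains optimal among all $2^{s+q}$ candidates, even when the covariates are as numerous as the respondents.

**Remark 2.** Under (G1), losing exact optimality need not be costly. Step 1 of the proof shows that the mean of $\mathcal L(\alpha^\star)/\min_\alpha\mathcal L(\alpha)$ is at most $1+s/(m-s-1)$, for every $q$. The true model is therefore first-order efficient whenever $s=o(m)$.

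## 5. Final remarks

The true model is optimal for imputation unless omitted-variable biases cancel. In fixed dimension, condition (5) says exactly when they do not. In growing dimension, about $\sqrt n$ wrong candidates can be enough for a cancellation to occur by chance.

These results concern an oracle that knows $\beta$, and we do not claim that a data-driven rule can realize its gains. The coverage results of ADH do not use their Theorem 1 and are not affected by Example 1. Two questions remain open. The first is whether $(\log n)^2$ can be replaced by $\log n$ in the last consequence of Theorem 2. The second is whether the limit in Theorem 3(iii) holds for non-Gaussian covariates.

## Appendix A: Proof of main results

### A.1. Proof of Theorem 1

Fix a covariate sequence along which (D) holds, the strong law holds for $\mathbf x\mathbf x^\top$ and $p(\mathbf x)$, and the empirical law converges uniformly over the slabs $\{|a^\top\mathbf x|\le\eta\}$. Almost every sequence qualifies, because slabs form a Vapnik–Chervonenkis class. The eigenvalues of $\bar A$ are eventually bounded away from zero and infinity. By (D), $N^{-1}\sum_k(I_k-\pi_k)u_k=O_{\mathbb P}(N^{-1/2})$ for any bounded nonrandom array $(u_k)$. Since the $r_k$ are independent, it follows that
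$$(A,t)/N=(\bar A,\bar t)+O_{\mathbb P}(N^{-1/2}).$$

**Linearization.** Fix $\alpha\in\mathcal W$ and define the bounded arrays
$$e_k=\mathbf x_k^\top\beta-\mathbf x_{k,\alpha}^\top\bar A_{\alpha\alpha}^{-1}(\bar A\beta)_\alpha,\qquad h_k=\pi_k^{-1}+\mathbf x_{k,\alpha}^\top\bar A_{\alpha\alpha}^{-1}\bar t_\alpha.$$
Both functions in (1) are smooth and homogeneous of degree one in $(A,t)$. Taylor's formula gives $M/N=\bar M+o_{\mathbb P}(1)$ and
$$b(\alpha)/\sqrt N=\sqrt N\,\bar b(\alpha)+D_1-D_2+o_{\mathbb P}(1), \tag{7}$$
where
$$D_1=\frac1{\sqrt N}\sum_{k\in U}(I_k-\pi_k)(\pi_k^{-1}-p_kh_k)e_k,\qquad D_2=\frac1{\sqrt N}\sum_{k\in U}I_k(r_k-p_k)h_ke_k.$$
The term $D_1$ is a function of $S$ and is $O_{\mathbb P}(1)$. Given $S$, the term $D_2$ is a sum of independent centered variables of size $O(N^{-1/2})$. Its conditional variance is $\omega^2+o_{\mathbb P}(1)$, where
$$\omega^2=\frac1N\sum_{k\in U}\pi_kp_k(1-p_k)h_k^2e_k^2=O(1).$$

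**Lower bound for $\omega$.** Let $2\nu=\mathbb E[1-p(\mathbf x)]>0$. We have
$$\frac1N\sum_{k\in U}(1-p_k)h_k=\frac1N\sum_{k\in U}\frac{1-p_k}{\pi_k}+\bar M(\alpha)\ge2\nu-o(1).$$
By (S1) and compactness, $\sup_{\|a\|=1}\mathbb P(|a^\top\mathbf x|\le\eta)\to0$ as $\eta\to0$. Also, $e_k$ is a linear form in $\mathbf x_k$ whose coefficient vector has norm at least $\|\beta_{\alpha^c}\|>0$. The limiting proportion of units with $|e_k|\le\eta$ is therefore as small as we wish. For some fixed $\eta>0$ and all large $N$,
$$\frac1N\sum_{k\in U}(1-p_k)|h_k|\,\mathbf 1\{|e_k|>\eta\}\ge\nu.$$
The Cauchy–Schwarz inequality gives $\omega^2\ge\lambda p_{\min}\eta^2\nu^2$.

**Wrong models.** By the Berry–Esseen theorem, the Kolmogorov distance between the law of $D_2$ given $S$ and $\mathcal N(0,\omega^2)$ tends to zero in probability. Put $d=\{\bar M(\alpha^\star)-\bar M(\alpha)\}_+$, which is bounded. The density of $\omega\xi$ is bounded. By (4) and (7), the probabilities of $\mathcal L(\alpha)<\mathcal L(\alpha^\star)$ and of $\mathcal L(\alpha)\le\mathcal L(\alpha^\star)$ therefore both equal
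$$\mathbb P\big(|\sqrt N\,\bar b(\alpha)+D_1+\omega\xi|\le\sigma\sqrt d\big)+o(1). \tag{8}$$
If the ratio in (5) tends to zero, every subsequence has a further subsequence on which $d\to0$ or $\sqrt N|\bar b(\alpha)|\to\infty$. Hence (8) tends to zero. Otherwise, along some subsequence, $d$ is bounded away from zero and $\sqrt N\,\bar b(\alpha)$ is bounded. Since $D_1$ is tight, (8) is then bounded away from zero.

**Correct models.** For $j\notin\alpha^\star$, the number $t_{j|\alpha^\star}$ is $b(\alpha^\star)$ computed with $\beta$ replaced by the $j$th unit vector. The same normal approximation gives $\mathbb P_{\rm pq}(t_{j|\alpha^\star}=0)\to0$. By (2), with probability tending to one, every other correct model has a strictly larger loss than $\alpha^\star$. ∎

### A.2. Proof of Corollary 1

Let $\pi_1\in[\lambda,1]$ be the common inclusion probability. Then $\bar b$ and $\pi_1\bar M$ do not depend on $\pi_1$, and they converge almost surely to $b_\infty$ and $M_\infty$. So (5) holds if no wrong candidate satisfies (6).

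Suppose that $\alpha$ satisfies (6). By the delta method, $\sqrt N\,\bar b(\alpha)$ is tight under the law of the covariates. Fatou's lemma gives $\liminf\sqrt N|\bar b(\alpha)|<\infty$ almost surely, so (5) fails.

Finally, let $T=\alpha^\star\setminus\alpha$. The inequality in (6) implies $M_\infty(\alpha)<M_\infty(\alpha\cup T)$. By (2), $b_\infty(\alpha)$ is then a nonzero linear form in $\beta_T$. ∎

### A.3. Proof of Theorem 2

**Proof of (i).** Let $\alpha\in\mathcal W$, $T=\alpha^\star\setminus\alpha$ and $z=t_{T|\alpha}$. By (2),
$$M(\alpha^\star)-M(\alpha)\le M(\alpha\cup T)-M(\alpha)\le\|z\|^2/\lambda_\alpha.$$
Thus (4) requires $z\ne0$ and $|z^\top\beta_T|/\|z\|<\sigma\lambda_\alpha^{-1/2}$. If independent variables have densities bounded by $f_0$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2f_0$ (Rudelson and Vershynin, 2015, Theorem 1.2). A union bound completes the proof.

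**Proof of (ii).** Let $\Omega=A_{\alpha^\star\alpha^\star}^{-1}$. For nonempty $T\subseteq J$, put $z_T=t_{T|\alpha^\star\setminus T}$ and $D(T)=M(\alpha^\star)-M(\alpha^\star\setminus T)$. Block inversion gives $z_T=(\Omega_{TT})^{-1}c_T$ and $D(T)=z_T^\top c_T$. By interlacing, $(\Omega_{TT})^{-1}$ has eigenvalues in $[a,\kappa a]$. Hence
$$a\|c_T\|^2\le D(T)\le\kappa a\|c_T\|^2,\qquad D(T)\ge\|z_T\|^2/(\kappa a). \tag{9}$$
Let $u_T=z_T/\|z_T\|$, padded with zeros. Multiplying the two lower bounds in (9) gives $u_T^\top c\ge\|c_T\|/\sqrt\kappa$.

*Many separated directions.* Put
$$\varepsilon=\frac1{16\kappa},\qquad h=\lceil2e/\varepsilon\rceil,\qquad L=\Big\lfloor\frac{|J|}{Kh}\Big\rfloor,\qquad w=\min\Big\{1,\frac{\sigma}{2\tau\sqrt{\kappa a}}\Big\}.$$
For $C$ large enough, $L\ge1$ and $2^{\varepsilon L}\ge1/w$. Choose $K$ disjoint blocks in $J$, each made of $L$ groups of $h$ indices. Within one block, consider the sets that contain exactly one index from each group. With $j=\lfloor\varepsilon L\rfloor+1$, the proportion of them that share more than $\varepsilon L$ indices with a given one is at most
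$$\binom Ljh^{-j}\le\Big(\frac{eL}{jh}\Big)^j\le2^{-\varepsilon L}.$$
A greedy choice yields at least $1/w$ such sets whose pairwise intersections have size at most $\varepsilon L$.

For two of them, $\|c_{T\cap T'}\|^2\le4\varepsilon\|c_T\|^2$. It follows that
$$\frac{\|c_T\|}{\sqrt\kappa}\le u_T^\top c\le\frac{\|c_T\|}{2\sqrt\kappa}+\|(u_T)_{T\setminus T'}\|\,\|c_T\|.$$
Since $u_{T'}$ vanishes on $T\setminus T'$, the sine of the angle between $u_T$ and $u_{T'}$ is at least $1/(2\sqrt\kappa)$.

*Second moment.* Let $E_T=\{|u_T^\top\beta|\le\tau w\}$. These events have a common probability of at least $0.48w$. The bound on the angles gives $\mathbb P_\beta(E_T\cap E_{T'})\le4\sqrt\kappa\,w^2/\pi$. By the Cauchy–Schwarz inequality applied to the number of events that occur, at least one occurs in a given block with probability at least
$$(2.1+5.6\sqrt\kappa)^{-1}\ge(8\sqrt\kappa)^{-1}.$$
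The blocks are independent, so some $E_T$ occurs with the stated probability. On $E_T$, (9) gives $b(\alpha^\star\setminus T)^2\le\sigma^2D(T)/4$, so $N^2\mathcal L$ decreases by at least $3\sigma^2D(T)/4$. By (9) again,
$$D(T)\ge\frac{L\,D(J)}{4\kappa|J|}\ge\frac{D(J)}{8\kappa Kh}>0.$$
Since $h\le88\kappa$, the result follows. ∎

### A.4. Proof of Theorem 3

Constants may depend on $c_1$ and $c_2$. We use repeatedly that $H\gtrsim1+q^{1/3}$, and that $H\asymp q\theta^2$ when $q\ge1$.

**Step 1. Reduction.** Let $E=J\cup Q$ and partial out $\alpha_0$. This removes $\Gamma$. The matrix $A_{E|\alpha_0}$ depends only on the projections of the respondents' Gaussian columns orthogonal to the core columns. The vector $t_{E|\alpha_0}$ depends only on the complementary projections and on the nonrespondents. The two are therefore independent. The first is Wishart with $m$ degrees of freedom. The second is $\mathcal N(0,v^2I)$, with $v^2=\sum_{S_{\rm m}}\pi_k^{-2}+M(\alpha_0)$.

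We may thus assume that $\alpha_0=\emptyset$, $\sigma=1$, $t=g$ and $A=Z^\top Z$, where $g\in\mathbb R^{s+q}$ and $Z\in\mathbb R^{m\times(s+q)}$ have independent standard normal entries. By (3), the loss is proportional to $1+b(\alpha)^2+M(\alpha)$. Ties have probability zero. Remark 2 follows from $\mathbb EM(J)=s/(m-s-1)$.

Fix a nonempty $T\subseteq J$, let $\alpha_T=J\setminus T$, and put
$$\gamma=\frac{t_{T\cup Q|\alpha_T}}{\sqrt{1+M(\alpha_T)}},\qquad G=\frac{A_{T\cup Q|\alpha_T}}m.$$
By the same argument, given the covariates in $\alpha_T$, the vector $\gamma$ is standard normal and independent of the Wishart matrix $mG$. Define
$$X_T=\frac{\gamma_T^\top\beta_T}{\|\beta_T\|},\qquad \chi=1+\|\gamma_T\|^2-X_T^2,\qquad \rho^2=\beta_T^\top G_{TT}\beta_T,$$
$$Y=\frac{\sqrt m\,\gamma_T^\top\beta_T}\rho,\qquad R=\gamma_T^\top G_{TT}^{-1}\gamma_T,\qquad \zeta=\frac{\sqrt m\,G_{QT}\beta_T}\rho.$$
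All of these depend on $T$. By (4), for $B\subseteq Q$ the model $\alpha_T\cup B$ beats $J$ if and only if
$$\rho^2\big(Y-\gamma_B^\top G_{BB}^{-1}\zeta_B\big)^2+\gamma_B^\top G_{BB}^{-1}\gamma_B<R. \tag{10}$$
Let $F_T$ be the event that (10) holds for some $B$. Almost surely, $\alpha_{\rm opt}=\alpha^\star$ exactly when no $F_T$ occurs.

The variables $X_T\sim\mathcal N(0,1)$ and $\chi-1\sim\chi^2_{|T|-1}$ are independent. Like $\rho$, $Y$ and $R$, they are measurable with respect to $\mathcal F=\sigma(g_J,Z_J)$. The vector $\zeta$ holds the components of the residual columns in $Q$ along the residual of $Z_T\beta_T$. Hence, given $\mathcal F$, the three objects
$$\gamma_Q,\qquad\zeta,\qquad W=mG_{QQ}-\zeta\zeta^\top$$
are independent. The first two are standard normal, and $W$ is Wishart with $m_T=m-|\alpha_T|-1$ degrees of freedom.

In Steps 2 to 5 we assume that $\Theta$ is bounded, so that $2^s=O(\sqrt m)$.

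**Step 2. A necessary condition for $F_T$.** Put $\ell=\log m$ and $\delta=m^{-1/9}$. Let $\mathcal E$ be the event on which:

* (a) $\lambda_{\max}(A)\le9m$, and all principal submatrices of $A/m$ of order at most $m^{3/4}$ have eigenvalues in $[1-\delta,1+\delta]$;
* (b) $\|g_J\|\le\ell$, and $|\zeta_l|\le\ell$ for all $T$ and $l$;
* (c) at most $q^{2/3}\ell$ indices $l\in Q$ have $|g_l|\le q^{-1/3}$.

For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\sqrt m$, and then $x=\delta\sqrt m/4$ with a union bound, handles (a). Markov's inequality and Gaussian tails handle (b) and (c). Thus $\mathbb P(\mathcal E)\to1$.

Suppose that $\mathcal E$ and (10) hold, and that $m$ is large. Then
$$\frac{\|g_B\|^2}{9m}\le M(\alpha_T\cup B)<M(J)\le\frac{2\ell^2}m,$$
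so (c) gives $|B|\le19q^{2/3}\ell^2$. By (a), the Schur complements $G_{TT}$ and $G_{BB}$ have eigenvalues in $[1-\delta,1+\delta]$. Moreover, $R\le mM(J)\le2\ell^2$, $\|\gamma_B\|^2\le(1+\delta)R$ and $\|\zeta_B\|\le5q^{1/3}\ell^2$. Therefore (10) implies
$$|Y|\le\sqrt R/\rho+|\gamma_B^\top\zeta_B|+O(\delta\ell^3q^{1/3}).$$
The last term is $o(H)$, and the whole right side is $O(m^{1/3}\ell^3)$. Since $\sqrt m|X_T|\le(1+\delta)|Y|$, we get $|X_T|\le1$, and hence $R\le(1+2\delta)\chi$.

Let $\psi=\cot\theta$, with $\psi=0$ if $q=0$. The usual Lagrangian bound for a knapsack problem gives
$$\pm\gamma_B^\top\zeta_B\le\psi\|\gamma_B\|^2+\Sigma_\pm,\qquad \Sigma_\pm=\sum_{l\in Q}(\pm\gamma_l\zeta_l-\psi\gamma_l^2)_+.$$
Consequently, for a nonrandom sequence $\varepsilon_m\to0$,
$$F_T\cap\mathcal E\subseteq\{\sqrt m|X_T|\le V_T\},\qquad V_T=(1+\varepsilon_m)\Big\{\frac{\sqrt\chi}{\|\beta_T\|}+\psi\chi+\max(\Sigma_+,\Sigma_-)\Big\}+\varepsilon_mH.$$
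The variable $V_T$ is independent of $X_T$, and $|X_T|$ has density at most one. For every $x\ge0$, it follows that
$$\mathbb P\big(F_T\text{ occurs for some }T\text{ with }\sqrt m|X_T|>xH\big)\le\frac1{\sqrt m}\sum_T\mathbb E(V_T-xH)_++o(1). \tag{11}$$

For $0<\phi\le\pi/2$, let $\mathcal S_\phi$ be the double sector $\{0<\gamma_l/\zeta_l<\tan\phi\}$. Polar coordinates give
$$\mathbb E[\gamma_l\zeta_l;\mathcal S_\phi]=\frac{\sin^2\phi}\pi,\qquad \mathbb E[\gamma_l^2;\mathcal S_\phi]=\frac{\phi-\sin\phi\cos\phi}\pi, \tag{12}$$
and $\mathbb E[|\gamma_l|^i|\zeta_l|^j;\mathcal S_\phi]=O(\phi^{i+1})$ for fixed $i,j\ge0$. Recall that $\psi=0$ when $q\le s$. For $q\ge1$, we obtain
$$\mathbb E\Sigma_\pm=H-\psi s/2,\qquad \operatorname{Var}\Sigma_\pm=O(q\theta^3)=O\big(H^2/(q\theta)\big). \tag{13}$$
In particular, $\psi s\le2H$. Hence $\mathbb EV_T=O(H)$ for all $q\ge0$, uniformly in $T$. Taking $x=0$ in (11) shows that $\mathbb P(\alpha_{\rm opt}=\alpha^\star)\to1$ if $\Theta\to0$.

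**Step 3. The critical regime.** Suppose that $\Lambda\to\Lambda_0\in(0,\infty)$. Since $H=O(s^{2/3}m^{1/3})$, we have $s\asymp\log m$. Let $\mathcal E_0$ be the event that $A_{JJ}/m$ has eigenvalues in $[1-\delta,1+\delta]$. We can write
$$\sqrt{1+M(\alpha_T)}\,X_T=g_J^\top v_T,$$
where $v_T$ equals $\beta_T/\|\beta_T\|$ on $T$ and $-A_{\alpha_T\alpha_T}^{-1}A_{\alpha_TT}\beta_T/\|\beta_T\|$ on $\alpha_T$. On $\mathcal E_0$, the second part has norm at most $2\delta$. Also, $\max_TM(\alpha_T)\le M(J)=o_{\mathbb P}(1)$. Lemma 1 of Appendix B, applied given $Z$, and the continuity of $\Psi$ yield
$$\mathbb P\Big(\min_T\sqrt m|X_T|>xH\Big)\to\Psi(x\Lambda_0),\qquad x>0. \tag{14}$$

Now let $q=0$ or $q\to\infty$. Call $T$ *typical* if $|T|$ and $\|\beta_T\|^2$ are within $s^{2/3}$ of $s/2$ and $\|\beta_J\|^2/2$, respectively. All but $o(2^s)$ sets are typical. Uniformly over them, $\mathbb E|\chi-s/2|=o(s)$, and we claim that $\mathbb E|V_T-H|=o(H)$. For $q=0$, this follows from the definition of $H$. For $q\to\infty$, it follows from (13), because $H\to\infty$ and $q\theta\to\infty$. Combining (11) and (14) at $x=1$ gives
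$$\liminf\mathbb P(\alpha_{\rm opt}=\alpha^\star)\ge\Psi(\Lambda_0). \tag{15}$$

**Step 4. A sufficient condition for $F_T$.** We remain in the setting of (15). Fix $\varepsilon\in(0,1/4)$. We shall prove that
$$\sum_T\mathbb P\big(\mathcal E_0,\ \sqrt m|X_T|\le(1-3\varepsilon)H,\ F_T^c\big)\to0. \tag{16}$$
Together with (14), this gives $\limsup\mathbb P(\alpha_{\rm opt}=\alpha^\star)\le\Psi((1-3\varepsilon)\Lambda_0)$. Letting $\varepsilon\to0$ and using (15), we then have
$$\mathbb P(\alpha_{\rm opt}=\alpha^\star)\to\Psi(\Lambda_0). \tag{17}$$

The condition on $X_T$ in (16) has probability $O(2^{-s})$, so we may discard atypical sets. By the independence of $\chi$ and $X_T$, we may also discard the event $|\chi-s/2|>2s^{2/3}$. On the remaining $\mathcal F$-measurable event, for large $m$,
$$R=\{1+o(1)\}\frac s2,\qquad \rho^2=\{1+o(1)\}\frac{\|\beta_J\|^2}2\le c_2^2s,\qquad |Y|\le(1-2\varepsilon)H.$$
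It suffices to show that $\mathbb P(F_T\mid\mathcal F)\to1$ uniformly on this event. If $q=0$, then (10) holds with $B=\emptyset$. Let $q\to\infty$, and condition on $\mathcal F$. By the symmetry of $\zeta$, we may take $Y\ge0$.

*Choice of $B$.* Fix $\eta\in(0,1)$ with $c_2^2\eta^2<\varepsilon/4$. Let $\mathcal I$ be the set of $l\in Q$ with $(\gamma_l,\zeta_l)\in\mathcal S_{(1-\varepsilon)\theta}$. Let $\mathcal I_1$ be the set of $l\in\mathcal I$ with $\gamma_l^2+\zeta_l^2\le\eta$.

On $[0,\pi/2]$, the function $\sin\phi$ is concave and $\phi-\sin\phi\cos\phi$ is convex. The radius and the angle of $(\gamma_l,\zeta_l)$ are independent. Each of the following three sums has relative variance $O(1/(q\theta))$. By (12) and Chebyshev's inequality, there is thus $c_\eta>0$ such that
$$\gamma_{\mathcal I}^\top\zeta_{\mathcal I}\ge\{(1-\varepsilon)^2-o_{\mathbb P}(1)\}H,\qquad \gamma_{\mathcal I_1}^\top\zeta_{\mathcal I_1}\ge\{c_\eta-o_{\mathbb P}(1)\}H,\qquad \|\gamma_{\mathcal I}\|^2\le\{1-\varepsilon+o_{\mathbb P}(1)\}\frac s2.$$
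By Markov's inequality, $\gamma_{\mathcal I}^\top\zeta_{\mathcal I}=O_{\mathbb P}(H)$ and
$$\max_{l\in\mathcal I}(\gamma_l\zeta_l)^2=O_{\mathbb P}(q\theta^3)=o_{\mathbb P}(H^2),\qquad |\mathcal I|+\|\zeta_{\mathcal I}\|^2=O_{\mathbb P}(q\theta)=O_{\mathbb P}(m^{2/3}s^{1/3}).$$
For $B\subseteq\mathcal I$, put
$$\Phi(B)=\frac{m\,\gamma_B^\top\zeta_B}{m_T-|B|+\|\zeta_B\|^2}.$$
Uniformly in $B$, we have $\Phi(B)=\gamma_B^\top\zeta_B+o_{\mathbb P}(H)$. Adding an index of $\mathcal I_1$ changes $\gamma_B^\top\zeta_B$ by at most $\eta/2$ and the denominator by at most one. With probability tending to one, every such addition changes $\Phi$ by at most $\eta$.

List $\mathcal I\setminus\mathcal I_1$ in increasing order, and let $B_0$ be its longest initial segment with $\Phi(B_0)\le Y$. Either $B_0\cup\mathcal I_1=\mathcal I$, or $\Phi(B_0)\ge Y-o_{\mathbb P}(H)$. In both cases, $\Phi(B_0\cup\mathcal I_1)>Y$ with probability tending to one. Adding the elements of $\mathcal I_1$ to $B_0$ one at a time, we reach a set $B$ with
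$$|\Phi(B)-Y|\le\eta.$$

*Verification of (10).* The set $B$ was chosen without using $W$. Given $\gamma_Q$ and $\zeta$, the matrix $W_{BB}$ is therefore Wishart, and $1/(u^\top W_{BB}^{-1}u)\sim\chi^2_{m_T-|B|+1}$ for every unit vector $u$. By polarization, for $u,u'\in\{\gamma_B,\zeta_B\}$,
$$u^\top W_{BB}^{-1}u'=\frac{u^\top u'+O_{\mathbb P}(m^{-1/2})\|u\|\|u'\|}{m_T-|B|}.$$
We have $mG_{BB}=W_{BB}+\zeta_B\zeta_B^\top$, $\|\gamma_B\|\|\zeta_B\|=o_{\mathbb P}(\sqrt m)$ and $H=o(\sqrt m)$. The Sherman–Morrison formula gives
$$\gamma_B^\top G_{BB}^{-1}\zeta_B=\frac{m\,\gamma_B^\top W_{BB}^{-1}\zeta_B}{1+\zeta_B^\top W_{BB}^{-1}\zeta_B}=\Phi(B)+o_{\mathbb P}(1),$$
$$\gamma_B^\top G_{BB}^{-1}\gamma_B\le m\,\gamma_B^\top W_{BB}^{-1}\gamma_B\le\{1-\varepsilon+o_{\mathbb P}(1)\}\frac s2.$$
The left side of (10) is thus at most $\{1-\varepsilon/2+o_{\mathbb P}(1)\}s/2$. This is less than $R$ with probability tending to one. None of the error bounds depends on $T$ or on the conditioning values, so (16) and (17) follow.

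**Step 5. Bounded $q$.** Let $q\ge1$ be fixed and $\Lambda\to\Lambda_0\in(0,\infty)$. Applying (17), along subsequences, to the candidates that avoid $Q$ gives $\limsup\mathbb P(\alpha_{\rm opt}=\alpha^\star)<1$.

On the other hand, $\psi=0$ eventually, so $\mathbb EV_T^4=O(1)$. By (11) and (14), for a constant $C$ that does not depend on $x>1$,
$$\liminf\mathbb P(\alpha_{\rm opt}=\alpha^\star)\ge\Psi(x\Lambda_0)-Cx^{-3}\ge e^{-\Lambda_0}\,\mathbb P(\xi^2>2\log x)-Cx^{-3}.$$
The first term is of order $1/(x\sqrt{\log x})$, so the right side is positive for large $x$.

**Step 6. The case $\Theta\to\infty$.** Passing to a subsequence, assume that $q$ is fixed or tends to infinity. Let $\Theta_j$ be the value of $\Theta$ with $(s,m)$ replaced by $(j,m-s+j)$. By (G3), $\Theta_1\to0$. Also, $\Theta_{j+1}\le4\Theta_j$ and $\Theta_s\to\infty$. For any fixed $K$, there is thus eventually a $j$ with $K\le\Theta_j\le4K$.

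Restrict the candidates to those that contain $s-j$ specified elements of $J$. By Step 1, this is the same problem with parameters $(j,q,m-s+j)$. If $q$ is fixed, restrict them further to those that avoid $Q$. Restrictions can only increase the probability that $\alpha^\star$ is optimal. By (17),
$$\limsup\mathbb P(\alpha_{\rm opt}=\alpha^\star)\le\Psi(c'K),$$
where $c'>0$ does not depend on $K$. The right side tends to zero as $K\to\infty$.

**Conclusion.** Every subsequence has a further subsequence on which $\Lambda$ converges in $[0,\infty]$ and $q$ is fixed or tends to infinity. The probability tends to one if $\Lambda\to0$ (Step 2), and to zero if $\Lambda\to\infty$ (Step 6). Otherwise it stays away from both values, by (17) and Step 5. Since $\Lambda\asymp\Theta$, this proves (i) and (ii). Together with (17), it also proves (iii). ∎

## Appendix B: An additional lemma

**Lemma 1.** *Let $s\to\infty$, $g\sim\mathcal N(0,I_s)$ and $c_1\le|\beta_j|\le c_2$. For each nonempty $T\subseteq\{1,\dots,s\}$, let $v_T\in\mathbb R^s$ be nonrandom and within distance $\delta_s$ of $\beta_T/\|\beta_T\|$, padded with zeros. Suppose that $s^k\delta_s\to0$ for every $k$. If $2^{s+1}w/\sqrt\pi\to x\in(0,\infty)$, then*
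$$\mathbb P\Big(\min_T|g^\top v_T|>w\Big)\to\Psi(x).$$

*Proof.* Consider the number of sets $T$ with $|g^\top v_T|\le w$. Its $k$th factorial moment is the sum of $\mathbb P(\max_i|g^\top v_{T_i}|\le w)$ over the $k$-tuples of distinct nonempty sets. Let $r$ be the rank of the $k\times s$ incidence matrix of a tuple.

Choose $r$ linearly independent rows. Their Gram matrix has determinant at least one, being an integer matrix, and eigenvalues at most $rs$. Its smallest eigenvalue is therefore at least $(rs)^{1-r}$. After weighting by $\beta$, normalizing and perturbing, the corresponding vectors $v_{T_i}$ have smallest singular value at least a constant times $s^{-r/2}$. The tuple thus contributes
$$O(s^{r^2/2}\,2^{-rs}). \tag{18}$$

Suppose that $r<k$. Every other row is a linear form in the chosen rows. If the chosen rows displayed all $2^r$ column patterns, this form would map $\{0,1\}^r$ into $\{0,1\}$. It would then be zero or a single coordinate, which is impossible for distinct nonempty sets. So the matrix has at most $2^r-1$ distinct columns, and there are $O((2^r-1)^s)$ such tuples. By (18), their total contribution vanishes.

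By Hoeffding's inequality, there is $c'>0$ such that all but a proportion $O(e^{-c's^{1/3}})$ of the $2^{ks}$ tuples satisfy, for all $i\ne j$,
$$\big|\|\beta_{T_i}\|^2-\|\beta\|^2/2\big|\le s^{2/3},\qquad \big|\|\beta_{T_i\cap T_j}\|^2-\|\beta\|^2/4\big|\le s^{2/3}.$$
By (18), the exceptional tuples of rank $k$ contribute $o(1)$. For the others, the covariance matrix of $(g^\top v_{T_i})_{i\le k}$ converges uniformly to $(I+\mathbf 1\mathbf 1^\top)/2$, whose determinant is $(k+1)2^{-k}$. The factorial moment therefore equals
$$\{1+o(1)\}\,2^{ks}\,\frac{(2w)^k}{(2\pi)^{k/2}}\,\frac{2^{k/2}}{\sqrt{k+1}}+o(1)\ \longrightarrow\ \frac{x^k}{\sqrt{k+1}}=\mathbb E\big(xe^{-\xi^2/2}\big)^k.$$
The Bonferroni inequalities give the result. ∎
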